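# Escaping Saddle Points without Hessian Similarity: Optimal Communication Complexity on Randomly Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Local methods for nonconvex distributed learning owe their communication guarantees to the assumption that the workers' Hessians are close at every point. The usual justification is that the data are split at random. In high dimension, however, a random split gives closeness only at points chosen independently of the split. We determine what random splitting actually provides. For $n$ losses with Lipschitz gradients and Hessians, split among $P$ workers, we give a first-order algorithm that finds an $\varepsilon$-second-order optimal point in $\widetilde O(\varepsilon^{-3/2}+(P/n)^{1/4}\varepsilon^{-7/4})$ rounds. It needs no similarity assumption and depends only polylogarithmically on the dimension. For $\varepsilon\le\max\{P/n,\widetilde O(n^{-2/3})\}$, we prove a matching lower bound for all randomized first-order algorithms, in polynomial dimension. Consequently, the rate $\sqrt{P/n}\,\varepsilon^{-2}$ suggested by similarity theory is suboptimal at high accuracy and unattainable in a range of lower accuracies.

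## 1 Introduction

Communication is often the main cost of distributed training, and local methods try to reduce it by taking many steps between synchronizations. For nonconvex objectives, their advantage is explained by *Hessian similarity*: the local objectives satisfy $\|\nabla^2f_p(x)-\nabla^2f_{p'}(x)\|\le\zeta$ for all $x$. Under this assumption, Murata and Suzuki showed that about $\zeta/\varepsilon^2$ rounds suffice for first-order optimality [2] and for second-order optimality [1].

The basic example offered in [1] is classical data-parallel training, where each of $P$ workers holds $n/P$ random samples with $L$-Lipschitz gradients. At a fixed point, matrix concentration bounds the difference of the local Hessians by $\widetilde O(L\sqrt{P/n})$. But the iterates of a local method depend on which samples each worker holds. Uniform convergence removes this dependence only when $n/P$ exceeds the dimension [4]. Using each sample once removes it only until the samples run out [6].

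**Open question.** *How many communication rounds are needed to find second-order optimal points of a high-dimensional empirical risk, if we know only that the data were partitioned at random?*

### Main Contributions

Let $\rho$ be the Hessian Lipschitz constant and $\Delta$ the initial gap. At high accuracy, the answer is
$$
\widetilde\Theta\left(\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}}+\Big(\frac Pn\Big)^{1/4}\frac{\Delta L^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}\right).\tag{1}
$$

- **Upper bound (Theorem 4.4).** An algorithm that reuses one list of local samples throughout attains (1). Random partitioning therefore saves a polynomial factor over accelerated gradient descent, even when the dimension and the number of rounds are much larger than $n$.
- **The second term is necessary (Theorem 5.1).** This holds already for first-order optimality. The proof uses a new description of what concurrent workers can learn from shared random matrices.
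- **The first term is necessary (Theorem 5.2).** On long runs, an objective can learn the partition from the iterates. No algorithm then passes more than polylogarithmically many saddle points per round on average, however small $P/n$ is.

| Result | Communication rounds | Condition | Guarantee |
|---|---|---|---|
| Perturbed accelerated GD [11] | $\varepsilon^{-7/4}$ | any partition | 2nd-order |
| BVR-L-SGD [2] | $(\zeta+\sqrt{P/n})\,\varepsilon^{-2}$ | uniform similarity | 1st-order |
| BVR-L-PSGD [1] | $(\zeta+\sqrt{P/n})\,\varepsilon^{-2}$ | uniform similarity | 2nd-order |
| **Upper bound (this paper)** | $\varepsilon^{-3/2}+(P/n)^{1/4}\varepsilon^{-7/4}$ | random partition | 2nd-order |
| **Lower bound (this paper)** | $(P/n)^{1/4}\varepsilon^{-7/4}$ | $\varepsilon\lesssim P/n$ | 1st-order |
| **Lower bound (this paper)** | $\varepsilon^{-3/2}$ | $\varepsilon\lesssim n^{-2/3}$ | 2nd-order |

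Table 1: Here $L,\rho,\Delta=\Theta(1)$, logarithms are omitted, and the algorithms use $\Theta(n/P)$ gradients per worker per round.

### Related Work

**Randomly partitioned data.** Arjevani and Shamir [5] observed that their similarity lower bounds do not apply to random partitions. Lee et al. [6] and Shamir [7] studied random partitions for convex problems. The nonconvex analysis in [3] assumes a uniform similarity condition.

**Second-order guarantees.** The rate $\widetilde O(\varepsilon^{-7/4})$ is known in the non-distributed setting [10, 11]. Our outer loop combines shift-and-invert [12] with negative curvature and regularized Newton steps, as in [10, 13]. Adding noise to an accurate solution so that samples can be reused is the idea of Jin et al. [8], and is related to replicability [9].

**Lower bounds.** Gated chains come from Carmon et al. [14]. Zhou [15] proved the deterministic $\varepsilon^{-7/4}$ oracle bound using chains of blocks, and Zhang et al. [16] proved it for randomized algorithms. Our first construction also uses block averages. Those results count queries, whereas we must bound rounds that each contain many adaptive queries. We also draw on Gaussian conditioning [17], Voiculescu's creation operators [18], fingerprinting [19], weighted majority [20] and random Fourier features [21].

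## 2 Problem Definition and Assumptions

**Notation.** Norms are Euclidean or operator norms. The letters $c,C$ denote positive universal constants. We write
$$
s=\frac nP,\qquad \zeta_0=\frac L{\sqrt s},\qquad \gamma=\sqrt{\rho\varepsilon},\qquad \mathcal T=\frac{\Delta\sqrt\rho}{\varepsilon^{3/2}}.
$$
The expression in (1) is then $\mathcal T(1+\sqrt{\zeta_0/\gamma})$. We assume $\gamma\le L$, since otherwise the Hessian condition below is vacuous.

**Definition 2.1.** A point $x$ is *$\varepsilon$-second-order optimal* if $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\gamma I$.

### 2.1 Problem Settings

**Objective function.** We minimize $f=\frac1n\sum_{i=1}^n\ell_i$ on $\mathbb R^d$. The losses are divided uniformly at random among $P\ge2$ workers, with $s$ losses each. I.i.d. local datasets have this law after conditioning on the pooled sample.

**Data access and communication.** In a round, each worker makes at most $\mathcal B$ adaptive queries for the value and gradient of its own losses. The workers then exchange arbitrary messages. Losses are black boxes and cannot be moved. Queries and the final output may be arbitrary measurable functions of the available information and of shared randomness. Arithmetic is exact.

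**Evaluation criterion.** The communication complexity is the number of rounds.

### 2.2 Theoretical Assumptions

**Assumption 1.** Each $\nabla\ell_i$ is $L$-Lipschitz.

**Assumption 2.** Each $\nabla^2\ell_i$ is $\rho$-Lipschitz.

**Assumption 3.** $f(0)-\inf f\le\Delta$.

These are the assumptions of [1] with Hessian similarity and bounded gradients removed.

## 3 Main Ideas and Proposed Algorithm

### 3.1 Local Linear Solves

Suppose that $A=\nabla^2f(x)+\sigma I\succeq\mu I$. One global residual and $O(L^2/\mu^2)$ stochastic steps reduce the error in $Au=v$ by a constant factor. One worker thus has enough samples to solve the system accurately when $\mu\approx\zeta_0$. This argument requires $(x,\sigma,v)$ to be independent of those samples.

### 3.2 Perturbation for Sample Reuse

The exact solution $A^{-1}v$ does not depend on the partition. We add noise that is much larger than the solver's error, yet too small to affect optimization. The output is then close in total variation to a vector that is independent of the samples, so the same samples can serve the next call. Saddle points are also escaped through linear solves, which keeps the escape directions independent of the partition.

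### 3.3 Concrete Procedures

The parameters are an integer $J$ and a tolerance $\delta$. Set $m=\lfloor s/J\rfloor$, $\mu=6L/\sqrt m$ and $\eta=\mu/(16L^2)$.

Worker 1 builds a list $\mathcal I$ of $Jm$ indices once, by the device of [6]. When the list contains $k$ distinct indices, the next entry repeats a uniformly chosen one of them with probability $k/n$. Otherwise it is a uniformly chosen unused local index.

Write $A=\nabla^2f(x)+\sigma I$ and $A_i=\nabla^2\ell_i(x)+\sigma I$. Hessian-vector products are computed by finite differences of gradients.

**Algorithm 1: Solve$(x,\sigma,v)$**

1. Set $u=0$.
2. For $j=1,\dots,J$:
   - All workers compute $g=v-Au$.
   - Worker 1 sets $w=0$, and updates $w\leftarrow w-\eta(A_iw-g)$ for each of the $m$ indices $i$ in the $j$-th segment of $\mathcal I$.
   - Set $u\leftarrow u+w$.
3. Return $u+\nu$, where $\nu$ is uniform on the centered cube of half-side $\delta\|v\|/(\mu\sqrt d)$.

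If $s<36J$, we instead set $m=36$ and use $A$ in place of $A_i$, spending one round per product. In both cases $\mu\le L$, and a call costs $O(J)$ rounds.

**Algorithm 2: Inverse$(x,\sigma,v)$**

1. Let $\kappa=\gamma/(\gamma+16\mu)$, and define $\beta\in(0,1)$ by $2\beta/(1+\beta^2)=1-\kappa$.
2. Starting from $u_{-1}=u_0=0$, compute
$$u_{k+1}=(1+\beta^2)\,\mathrm{Solve}(x,\sigma+\mu,\mu u_k+v)-\beta^2u_{k-1}.$$
3. Return $u_K$.

**Algorithm 3: Main loop.** Set $x=0$ and $r=\gamma/(4\rho)$, and repeat:

1. Set $\sigma=L+\gamma$.
2. Apply $\mathrm{Inverse}(x,\sigma,\cdot)$ logarithmically many times to a random unit vector, and normalize the result to get $v$. Compute $\hat a$ with $0\le\hat a-v^\top Av\le\gamma/50$. If $\hat a>\gamma/4$, set $\sigma\leftarrow\sigma-\hat a/4$ and repeat this step.
3. If $\sigma\ge\gamma$, move by $\pm(\gamma/\rho)v$, choosing the sign that gives a nonpositive inner product with $\nabla f(x)$.
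4. Otherwise, if $\|\nabla f(x)\|\le\varepsilon$, return $x$.
5. Otherwise, set $p=-\mathrm{Inverse}(x,2\gamma,\nabla f(x))$ and move by $\min\{1,r/\|p\|\}\,p$.

## 4 Convergence Analysis

The proofs are in Appendix A. The symbol $\widetilde O$ hides powers of logarithms of $d,n,L/\gamma,\mathcal T$ and $1/q$, where $q$ is the failure probability.

### 4.1 Reusing the Local Samples

A call to Solve is *admissible* if $\mu I\preceq A\preceq4LI$. The *ideal run* replaces the output of each admissible call by $A^{-1}v+\nu$, and stops at an inadmissible call.

**Proposition 4.1 (Sample Reuse).** The real and ideal runs can be coupled so that they differ within the first $K_0$ admissible calls with probability at most $K_0\,d\,3^{-J/2}/\delta$.

### 4.2 Finding Second-Order Stationary Points

**Proposition 4.2 (Accelerated Inversion).** Suppose that $(\gamma/16)I\preceq A\preceq3LI$ and $\delta'\in(0,1/2)$. For suitable
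$$K=O\big(\kappa^{-1/2}\log(L/(\gamma\delta'))\big),\qquad \delta=\delta'/\mathrm{poly}(n,L/\gamma),$$
the ideal run of Inverse makes only admissible calls, and $\|u_K-A^{-1}v\|\le\delta'\|v\|/L$.

**Proposition 4.3 (Descent Lemma).** Take $\delta'$ inverse polynomial in $d,L/\gamma,1+\mathcal T$ and $1/q$. With probability at least $1-q/2$, the ideal run of Algorithm 3 returns an $\varepsilon$-second-order optimal point after $\widetilde O(1+\mathcal T)$ calls to Inverse.

**Theorem 4.4 (Upper Bound).** Suppose that Assumptions 1–3 hold and $\mathcal B\ge2n/P$. With probability at least $1-q$ over the partition and the algorithm, Algorithm 3 returns an $\varepsilon$-second-order optimal point within
$$\widetilde O\Big((1+\mathcal T)\big(1+\sqrt{\zeta_0/\gamma}\big)\Big)$$
rounds. Each worker sends $O(1)$ vectors per round.

*Remark (Communication complexity).* As $\varepsilon\to0$, this saves a factor $(n/P)^{1/4}$ over accelerated gradient descent, up to logarithms. The algorithm also identifies its second-order optimal point, whereas [1] guarantees one somewhere among the iterates.

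## 5 Lower Bounds

Let $\Lambda=\log(2+n\mathcal B\mathcal TL/\gamma)$. Each theorem below provides a distribution over datasets satisfying Assumptions 1–3, in dimension $\mathrm{poly}(n,\mathcal B,\mathcal T,L/\gamma)$. The conclusions hold for every fixed partition into equal parts, and hence for a random one.

### 5.1 The Cost of Ill-Conditioning

**Theorem 5.1.** Suppose that $\gamma\le\zeta_0$ and $\mathcal T\ge C\Lambda^2$. Every algorithm using at most $c\,\mathcal T\sqrt{\zeta_0/\gamma}/\Lambda^2$ rounds outputs a point with $\|\nabla f\|>\varepsilon$ with probability at least $0.9$.

Each stage of the instance requires applying a high-degree polynomial in a sum of $2s$ random matrices. Each worker holds at most half of these matrices, so a typical monomial needs many changes of worker. The proof is in Appendix B.

### 5.2 The Cost of Escaping Saddle Points

**Theorem 5.2.** Suppose that $\gamma\le cL$ and $\mathcal T\ge Cn\Lambda$. Every algorithm using at most $c\,\mathcal T/\Lambda^2$ rounds fails to output an $\varepsilon$-second-order optimal point with probability at least $0.9$.

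Here each descent direction carries a small fingerprint of the samples that revealed it. A short sequence of saddle points magnifies the fingerprint. The objective reads it and assigns the next direction to samples that probably belong to other workers. The proof is in Appendix C.

**Corollary 5.3 (Optimal Communication Complexity).** Let $\mathcal B\ge2n/P$. Under the hypotheses of either theorem, the communication complexity in sufficiently large polynomial dimension is (1).

*Proof.* Use Theorem 4.4 together with Theorem 5.1 when $\gamma\le\zeta_0$, and with Theorem 5.2 when $\gamma>\zeta_0$. If $\gamma\le\zeta_0$ and only the hypotheses of Theorem 5.2 hold, use the last paragraph of Appendix B. ∎

*Remark (The similarity heuristic).* Substituting $\zeta=\zeta_0$ into [1] suggests $\mathcal T\zeta_0/\gamma$ rounds. This is too pessimistic when $\gamma\ll\zeta_0$. By Theorem 5.2, it is impossible on long runs when $\gamma\gg\zeta_0$. There is no conflict with the theorem of [1], which assumes similarity at every point.

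## 6 Conclusion

For losses with Lipschitz Hessians, we have determined the high-accuracy communication complexity of escaping saddle points on randomly partitioned data, up to logarithms. The case $\gamma>\zeta_0$ with $\mathcal T\ll n$ remains open. Our lower bounds concern oracle access to a partitioned dataset. We have not proved them for i.i.d. losses, or for workers that may inspect and transmit their losses.

## Appendix A: Convergence Analysis

Auxiliary notation is local to each appendix.

### Proof of Proposition 4.1

Given the preceding entries of $\mathcal I$, an unused local index is uniform among all unused indices. Hence $\mathcal I$ is i.i.d. uniform on $[n]$.

Fix an admissible input. In one pass of step 2, let $w^*=A^{-1}g$ and $e=w-w^*$. An inner step gives $e'=(I-\eta A)e-\eta(A_i-A)w$. Since $2\eta^2L^2=\eta\mu/8$,
$$
\mathbb E\|e'\|^2\le(1-\eta\mu)\|e\|^2+\eta^2L^2\|w\|^2\le\Big(1-\frac78\eta\mu\Big)\|e\|^2+\frac{\eta\mu}8\|w^*\|^2.
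$$
As $m\eta\mu=9/4$, the mean squared error after the pass is at most $(\exp(-63/32)+1/7)\|w^*\|^2\le\|w^*\|^2/3$. The segments of $\mathcal I$ are independent, so
$$\mathbb E\|u-A^{-1}v\|\le3^{-J/2}\|v\|/\mu.$$
A finite difference with step length $h$ has error at most $\rho h\|w\|$. We choose $h$ so small that these errors at most double the last bound.

Translating a cube of half-side $a$ by $e$ changes its uniform law by at most $\sqrt d\,\|e\|/(2a)$ in total variation. The distance between the real and ideal output laws, averaged over $\mathcal I$, is therefore at most $d\,3^{-J/2}/\delta$.

The ideal run is independent of $\mathcal I$, because global gradients do not depend on the partition. So the bound applies to each of its inputs. Couple the outputs maximally as long as the runs agree, and sum over the calls. ∎

### Proof of Proposition 4.2

The calls use the matrix $A+\mu I$, so they are admissible. Put $e_k=u_k-A^{-1}v$ and $Z=\mu(A+\mu I)^{-1}/(1-\kappa)$. Then $\|Z\|\le1$ and
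$$
e_{k+1}=2\beta Ze_k-\beta^2e_{k-1}+\nu_k,\qquad\|\nu_k\|\le2\delta\big(\|u_k\|+\|v\|/\mu\big).
$$
The fundamental solution of this recurrence is $\beta^kU_k(Z)$, where the Chebyshev polynomial $U_k$ is bounded by $k+1$ on $[-1,1]$. Since $(1-\beta)^2\ge\kappa$,
$$
\|e_k\|\le(2k+1)\beta^k\|e_0\|+\kappa^{-1}\max_{j<k}\|\nu_j\|.
$$
We have $\|e_0\|\le16\|v\|/\gamma$ and $\mu\ge L/\sqrt n$. For the stated $\delta$, induction gives $\|u_k\|=O(\kappa^{-1/2}\|v\|/\gamma)$. At $k=K$, both terms are then at most $\delta'\|v\|/(2L)$. ∎

### Proof of Proposition 4.3

Write $H=\nabla^2f(x)$ and $a=\lambda_{\min}(H)+\sigma$.

**The shift search.** We show that $a\ge\gamma/16$ throughout step 2. Initially $a\in[\gamma,3L]$.

With probability at least $1-q'$, the random unit vector $\xi$ has a component of size at least $q'/\sqrt d$ along a bottom eigenvector of $A$. After $k$ exact inverse iterations, the normalized squared mass on eigenvalues above $5a/4$ is at most $(4/5)^{2k}d/q'^2$. Inexact inversion changes $a^kA^{-k}\xi$ by $O(k\delta')$. Hence, for $k=O(\log(dL/(\gamma q')))$ and small $\delta'$, we have $v^\top Av\le1.6a$, and so $a\le\hat a\le2a$.

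The shift is reduced only when $a>\gamma/8$, and the new value of $a$ lies in $[a/2,3a/4]$. This proves the invariant. It also shows that there are $O(\log(2L/\gamma))$ repetitions.

**Negative curvature steps.** If $\sigma\ge\gamma$, then $v^\top Hv\le-3\gamma/4$. By Assumption 2, step 3 decreases $f$ by at least $(3/8-1/6)\gamma^3/\rho^2\ge3\gamma r^2$.

**Newton steps.** If $\sigma<\gamma$, then $H\succeq-\gamma I$, so a point returned in step 4 is correct. In step 5, we use $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$ to choose $\delta'$ so that
$$\|(H+2\gamma I)p+\nabla f(x)\|\le\varepsilon/100$$
whenever $f(x)\le f(0)+\gamma r^2$. For the step $y$ that is taken, this gives $\langle\nabla f(x),y\rangle\le-y^\top(H+2\gamma I)y+\varepsilon r/100$. Since $\varepsilon=4\gamma r$,
$$
f(x+y)-f(x)\le-\gamma\|y\|^2+\gamma r^2/25.
$$
If $\|y\|=r$, the decrease is at least $0.96\gamma r^2$. Otherwise $y=p$, and
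$$\|\nabla f(x+y)\|\le\varepsilon/100+2\gamma r+\rho r^2/2<\varepsilon.$$
In that case the next iteration either returns or takes a negative curvature step.

Thus $f$ stays below $f(0)+\gamma r^2$, and there are $O(1+\Delta/(\gamma r^2))=O(1+\mathcal T)$ iterations. Choose $q'$ by a union bound. ∎

### Proof of Theorem 4.4

With probability at least $1-q/2$, the ideal run succeeds using $K_0=\widetilde O((1+\mathcal T)(1+\sqrt{\mu/\gamma}))$ calls to Solve. Since $\mu\le L$, a choice $J=\widetilde O(1)$ makes the coupling error in Proposition 4.1 at most $q/2$. Then $\mu=O(\zeta_0\sqrt J)$, and each call takes $O(J)$ rounds. ∎

## Appendix B: Proof of Theorem 5.1

In both lower bounds, $\chi$ is a smooth nondecreasing function that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The map $\mathsf c$ is a smooth radial clipping map. It is the identity on a ball of constant radius $R_{\mathsf c}\ge2$, has norm at most $2R_{\mathsf c}$, is $1$-Lipschitz, and has bounded derivatives.

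We construct random instances that satisfy the assumptions and defeat the algorithm with probability at least $0.9$. Conditioning on the assumptions then gives the required distributions.

### B.1 The Hard Instance

Assign $b=2s$ *types* to the samples, with $n_i\ge\lfloor P/2\rfloor$ samples of type $i$. Every worker holds at most half of the types.

Fix integers $T,N,m$. Independently for each stage $t\in[T]$, draw a uniform unit vector $z_0\in\mathbb R^m$ and independent GOE matrices $G_1,\dots,G_b$. Their entries have variance $1/m$ off the diagonal and $2/m$ on it. Suppressing the stage index, define
$$
W=\frac1{\sqrt b}\sum_iG_i,\qquad z_{-1}=0,\qquad z_{j+1}=Wz_j-z_{j-1},
$$
$$
A=(2N^2+1)I-N^2W,\qquad u=\frac1{\sqrt N}\sum_{j=1}^Nz_j,\qquad w=\frac1{\sqrt N}\sum_{j=2N+1}^{3N}z_j.
$$

Let $\Phi:\mathbb R\to[0,4]$ be smooth with bounded derivatives, with $0\le\Phi'\le1$ and $\Phi'=1$ on $[-1,1]$. Let $\Psi(a)=\chi(16a/c_0-1)$, where $c_0$ comes from Lemma B.2. A sample of type $i$ has the loss
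$$
\sum_{t=1}^T\left[\frac12x_t^\top\Big((2N^2+1)I-\frac{N^2n}{n_i\sqrt b}G_{t,i}\Big)x_t-\Psi\big(\langle w_{t-1},\mathsf c(x_{t-1})\rangle\big)\,\Phi\big(\langle u_t,x_t\rangle\big)\right].
$$
The factor $\Psi$ is $1$ for $t=1$. The quadratic part of $f$ is $\frac12\sum_tx_t^\top A_tx_t$.

A GOE matrix satisfies $\mathbb P(\|G\|>2+a)\le2e^{-ma^2/4}$. So for polynomially large $m$, with probability at least $0.99$, all $\|G_{t,i}\|\le3$ and all $A_t\succeq I/2$.

### B.2 Concurrent Queries to Random Matrices

A *query system* is a fixed partially ordered set of $Q$ queries. Each query has a fixed type $i$ and a vector $x$ determined by the answers to its strict predecessors. Its answer is $G_ix$. In this subsection $z_0$ is fixed.

For a downward closed set $\mathcal D$ of queries, we use two objects:

- $\Pi_i^{\mathcal D}$ is the projector onto the span of the type-$i$ query vectors in $\mathcal D$. We write $\Pi_i$ when $\mathcal D$ contains all queries.
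- $\mathcal S^{\mathcal D}$ is the span of $z_0$ and of all query vectors whose strict predecessors lie in $\mathcal D$.

Both are determined by the answers in $\mathcal D$.

**Lemma B.1.** Let $m\ge CQ^5\delta^{-2}\log(2/p)$. With probability at least $1-p$, there are matrices $X_1,\dots,X_b$ such that:

(a) $\|(G_i-X_i-X_i^\top)\Pi_i\|\le\delta$ for all $i$.

(b) $\|X_i^\top X_{i'}-\mathbf 1_{i=i'}\Pi_i\|\le\delta$ for all $i,i'$, and $\sum_iX_iX_i^\top\preceq(1+\delta)I$.

(c) $\|(I-\Pi_i^{\mathcal D})X_i^\top x\|\le\delta\|x\|$ for all $i$, all $\mathcal D$ and all $x\in\mathcal S^{\mathcal D}$.

*Proof.* List the queries in an order consistent with the partial order. Apply Gram–Schmidt separately to each type, obtaining unit vectors $v_k$ and skipping dependent queries. For a query $k$ of type $i$, let $\Pi_{i,k}$ project onto the span of the type-$i$ queries up to and including $k$. Define
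$$
\xi_k=(I-\Pi_{i,k})G_iv_k,\qquad X_i=\sum_{k\text{ of type }i}\xi_kv_k^\top.
$$
Symmetry of $G_i$ gives the identity
$$G_iv_k=X_iv_k+X_i^\top v_k+(v_k^\top G_iv_k)v_k.$$

Revealing one column of a GOE matrix leaves the complementary block an independent GOE matrix. By orthogonal invariance and induction, given the earlier answers,
$$\xi_k\sim\mathcal N\big(0,(I-\Pi_{i,k})/m\big),\qquad v_k^\top G_iv_k\sim\mathcal N(0,2/m).$$
Let $\delta_1=\delta/(4Q^2)$. Each of the quantities $|v_k^\top G_iv_k|$ and $|\langle\xi_k,\xi_{k'}\rangle-\mathbf 1_{k=k'}|$ exceeds $\delta_1$ with probability $O(e^{-cm\delta_1^2})$. This proves (a) and (b).

Next we show that $X_i$ hardly depends on the order. Swapping adjacent incomparable queries of different types changes nothing. If queries $k$ and $k+1$ both have type $i$, let $E=\Pi_{i,k+1}-\Pi_{i,k-1}$. Their contribution to $X_i$ is
$$
(I-\Pi_{i,k+1})G_iE+(\Pi_{i,k+1}-\Pi_{i,k})G_i(\Pi_{i,k}-\Pi_{i,k-1}).
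$$
The first term is unchanged by the swap. The second has norm at most $\|EG_iE\|$.

Because the two queries are incomparable, $E$ is determined before either is answered. It has rank at most two and is orthogonal to the earlier type-$i$ queries. Hence $\|EG_iE\|\le\delta_1$, with the same failure probability as above. Any two consistent orders are joined by at most $Q^2/2$ such swaps, so their matrices $X_i$ differ by at most $\delta/4$.

For (c), choose an order that lists $\mathcal D$ first. In this order,
$$
(I-\Pi_i^{\mathcal D})X_i^\top x=\sum_{k\notin\mathcal D\text{ of type }i}v_k\langle\xi_k,x\rangle.
$$
Each such $\xi_k$ is drawn after $\mathcal S^{\mathcal D}$ is determined, so its projection on that space has norm at most $\delta_1$ with the same failure probability. The sum therefore has norm at most $\delta\|x\|/4$. Returning to the original order proves (c). In total we have used $O(2^QQ^2)$ events. ∎

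### B.3 Progress in One Stage

Let $\epsilon_1$ be a small constant, and set
$$\lambda=\lceil\log_2(PN^2/\epsilon_1^2)\rceil,\qquad R_0=\lfloor N/\lambda\rfloor.$$
Divide the rounds into $T$ phases of length $R_0$. In the *truncated run*, queries in phase $t$ are answered after deleting the terms that contain $w_{t'}$ with $t'\ge t$.

**Lemma B.2.** There is a universal $c_0>0$ such that, for polynomially large $m$, the following statements hold for all $t$ with probability at least $0.95$.

(i) $\|u_t\|,\|w_t\|\le1.1$, and $\langle a,A_t^{-1}a'\rangle\in[c_0,3]$ for all $a,a'\in\{u_t,w_t\}$.

(ii) Every query of the truncated run in phases $1,\dots,t$ satisfies $|\langle w_t,x_t\rangle|\le3\epsilon_1\|x_t\|$.

*Proof.* Fix $t$, the data of the other stages, and the algorithm's randomness. Let $M=\lceil CN\log(2N)\rceil$. We form a query system from the following blocks, in order.

1. One initial block contains all queries of the earlier phases.
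2. For $j=0,\dots,N-1$, one block asks for $G_iz_j$ for all $i$. Queries within such a block are incomparable. These blocks determine $u$.
3. Each round of phase $t$ is a block, in which queries of different workers are incomparable.
4. Final blocks ask for $G_iz_j$ for all $i$ and $N\le j\le M+1$.

Each oracle call is replaced by one query for every type its worker holds, so the types are fixed. Apply Lemma B.1 conditionally on $z_0$, with $p=1/(100T)$ and $\delta$ a sufficiently small inverse polynomial. The initial block is independent of $z_0$. We may therefore also assume that the projection of $z_0$ on the span of its queries has norm at most $\delta$.

**Proof of (i).** Let $X=b^{-1/2}\sum_iX_i$, so that $\|X\|^2\le1+\delta$. Put
$$e_j=z_{j+1}-Xz_j,\qquad e_j'=X^\top z_j-z_{j-1}.$$
Part (c) with $\mathcal D=\emptyset$ gives $\|e_0'\|\le\sqrt b\,\delta$. Parts (a) and (b) give
$$
e_j=e_j'+O(b\delta\|z_j\|),\qquad e_{j+1}'=X^\top e_j+O(b\delta\|z_j\|).
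$$
By induction, $\|z_j\|\le2$ and both errors are $O(Mb\delta)$. Hence, for $j,j'\le M+1$,
$$
z_j=X^jz_0+O(M^2b\delta),\qquad\langle z_j,z_{j'}\rangle=\mathbf 1_{j=j'}+O(M^2b\delta).\tag{2}
$$
This gives the upper bounds in (i).

On coefficient sequences of $(z_j)_{j\ge0}$, the matrix $A$ acts as the tridiagonal matrix with diagonal $2N^2+1$ and off-diagonal $-N^2$. The inverse of this tridiagonal matrix has entries
$$
\frac{e^{-\vartheta|j-j'|}-e^{-\vartheta(j+j'+2)}}{2N^2\sinh\vartheta},\qquad\text{where }2\cosh\vartheta=2+N^{-2}.
$$
Since $\vartheta=\Theta(1/N)$, the entries are nonnegative, and they are at least $c/N$ for $N/2\le j,j'\le3N$.

Let $\varphi$ be this inverse applied to the coefficients of $a'$. Then
$$A\sum_{j\le M}\varphi_jz_j=a'+N^2(\varphi_{M+1}z_M-\varphi_Mz_{M+1}).$$
By the choice of $M$, the last term is smaller than any prescribed constant. Now $A\succeq I/2$ and (2) give the lower bound in (i).

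**Proof of (ii).** Let $x$ be a query vector, normalized to unit length, and let $\mathcal D_\emptyset$ be its set of strict predecessors. Set $x_\emptyset=x$. For a word $\omega$ over $[b]$ and a type $i$, define
$$x_{\omega i}=\Pi_i^{\mathcal D_\omega}X_i^\top x_\omega.$$
Let $\mathcal D_{\omega i}$ be the set of strict predecessors of the type-$i$ queries in $\mathcal D_\omega$. Then $x_\omega\in\mathcal S^{\mathcal D_\omega}$ for every word $\omega$.

By (b), $\sum_{|\omega|=j}\|x_\omega\|^2\le4$ for $j\le M$. Let $y_j=b^{-j/2}\sum_{|\omega|=j}x_\omega$. By (c) and Cauchy–Schwarz, $\|X^\top y_j-y_{j+1}\|\le2\sqrt b\,\delta$. With (2), this gives
$$
\langle x,z_j\rangle=b^{-j/2}\sum_{|\omega|=j}\langle x_\omega,z_0\rangle+O(M^2b\delta).\tag{3}
$$

Let $j\ge2N+1$. Cut the first $R_0\lambda$ letters of $\omega$ into $R_0$ pieces of length $\lambda$. Call $\omega$ *good* if no piece consists entirely of types held by one worker. The fraction of words that are not good is at most $R_0P2^{-\lambda}\le\epsilon_1^2/N$.

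Consider the last block that meets $\mathcal D_\omega$.

- If it is a round, appending $i$ retains only queries of workers that hold type $i$. Each piece of a good word therefore removes such a block.
- If it is one of the blocks in item 2, any single letter removes it.

So after $2N$ letters of a good word, only the initial block remains. Thus $x_\omega$ lies in the span of the initial queries, and $|\langle x_\omega,z_0\rangle|\le\delta\|x_\omega\|$.

Apply Cauchy–Schwarz in (3), separately to the good words and to the others. We obtain
$$|\langle x,z_j\rangle|\le2\epsilon_1/\sqrt N+O(M^2b\delta)\le3\epsilon_1/\sqrt N.$$
Summing over the $N$ terms of $w$ proves (ii). ∎

### B.4 Completing the Proof

Choose $\epsilon_1$ with $6R_{\mathsf c}\epsilon_1<c_0/16$. By Lemma B.2(ii), the deleted terms vanish near every query, so the real and truncated runs agree. Treat the output as one more query. After fewer than $TR_0$ rounds, it satisfies
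$$\langle w_T,\mathsf c(x_T)\rangle<c_0/16.\tag{4}$$

Suppose that $\|\nabla f(x)\|\le\epsilon_0:=\min\{c_0,1\}/24$. For each $t$,
$$
A_tx_t=\alpha_tu_t+\beta_t\,D\mathsf c(x_t)^\top w_t+e_t,
$$
where $0\le\alpha_t\le1$, $0\le\beta_t\le4\|\Psi'\|_\infty$ and $\|e_t\|\le\epsilon_0$. Hence $\|x_t\|$ is bounded by a constant. We take $R_{\mathsf c}$ larger than this constant, so clipping is inactive.

Assume that the gate $\Psi$ in term $t$ equals $1$, as it does for $t=1$. If $\alpha_t+\beta_t<1/4$, then $|\langle u_t,x_t\rangle|\le1$, which forces $\alpha_t=1$. This is a contradiction, so $\alpha_t+\beta_t\ge1/4$. Lemma B.2(i) then gives
$$\langle w_t,x_t\rangle\ge c_0/4-3\epsilon_0\ge c_0/8.$$
The next gate therefore equals $1$. By induction the last display holds for $t=T$, contradicting (4).

Each block $x_t$ occurs in $O(1)$ terms. Thus the losses have gradient Lipschitz constant $O(N^2\sqrt s)$ and Hessian Lipschitz constant $O(1)$, and the gap is at most $4T$.

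Take $N=\lceil C\Lambda\sqrt{\zeta_0/\gamma}\rceil$, so that $R_0\ge2\sqrt{\zeta_0/\gamma}$. Replace each loss by $(\varepsilon h/\epsilon_0)\,\ell(x/h)$, where $\varepsilon/h=c\zeta_0/N^2$. Assumptions 1 and 2 then hold. Assumption 3 holds with $T=\lfloor c\mathcal T/\Lambda^2\rfloor$. This proves Theorem 5.1. ∎

For the remaining case of Corollary 5.3, suppose that $\gamma\le\zeta_0$ and $Cn\Lambda\le\mathcal T<C\Lambda^2$. If $\sqrt{\zeta_0/\gamma}\le C\Lambda$, Theorem 5.2 already matches (1) up to logarithms. Otherwise take $N=\lceil\sqrt{\zeta_0/\gamma}\rceil$ above. This permits $T=\lfloor c\mathcal T\rfloor$ and gives $\Omega(\mathcal TN/\Lambda)$ rounds.

## Appendix C: Proof of Theorem 5.2

Let
$$k=\lceil C\Lambda\rceil,\qquad T=\lfloor c\mathcal T/k\rfloor\ge32n,\qquad R=\Big\lfloor\frac T{20\ln(TP)}\Big\rfloor.$$
We rule out algorithms with $R$ rounds.

### C.1 Learning the Partition

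We build a tree of depth $T$ whose nodes are sequences of sample indices. The children of $h$ are the sequences $hi$ with $i\in\mathcal A(h)$.

**Lemma C.1.** The sets $\mathcal A(h)$ can be chosen independently of the partition, with $|\mathcal A(h)|\ge n/3$, so that the following holds. No node of depth $T-1$ splits into at most $R$ consecutive pieces, each held by a single worker.

*Proof.* A *schedule* is a word $\sigma\in[P]^T$ with at most $R$ constant runs. There are at most $(TP)^R$ schedules, and each starts with weight $1$.

At the node $(i_1,\dots,i_{t-1})$, the schedule $\sigma$ predicts the set $\{i_{t'}:t'<t,\ \sigma_{t'}=\sigma_t\}$. If this set has more than $n/2$ elements, it predicts the empty set instead. On passing to a child, its weight is halved unless it predicted the new index.

Let $\mathcal A(h)$ consist of the indices predicted by at most $3/4$ of the weight. By Markov's inequality, $|\mathcal A(h)|\ge n/3$. Along each edge the total weight is multiplied by at most $7/8$.

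If a node of depth $T-1$ had the stated splitting, the corresponding schedule would be halved only at first occurrences of indices. This would give $2^{-n}\le(7/8)^{T-1}(TP)^R$, which is false for our $T$ and $R$. ∎

Put $\omega_i(h)=n\mathbf 1_{i\in\mathcal A(h)}/|\mathcal A(h)|$. These weights lie in $[0,3]$ and have average $1$ over $i$.

### C.2 The Hard Instance

**Fingerprints.** Draw independent vectors $\theta_t,\xi_h\sim\mathcal N(0,I_D/D)$ and independent offsets $o_h$ uniform on $[0,1]$. For a node $h$ of depth $t\ge1$, let $g_h=\theta_t+\lambda\xi_h$. The parameters are
$$
\lambda=\frac{r_0}{k^2},\qquad Q=(RP\mathcal B+1)T(k+1),\qquad\tau=\frac\lambda{40nQ},\qquad\delta=\frac{c\tau^2}{Q^2},
$$
where $r_0$ is a small constant.

For polynomially large $D$, with probability at least $0.99$, all $\theta_t$ and $\xi_h$ have norms in $[0.99,1.01]$, and distinct ones have inner product at most $\tau^2/100$ in absolute value. Call $h$ a *candidate* at $z$ if $\langle\xi_h,z\rangle\ge2\tau$. On this event, summing the candidates' vectors shows that there are $O(\tau^{-2})$ candidates whenever $\|z\|\le5$.

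**Reading a fingerprint.** With $h'$ ranging over the nodes of the same depth as $h$, define
$$
S_h(z)=\frac{\langle\xi_h,z\rangle}\tau+o_h,\qquad
\tilde\pi_h=\chi(S_h-3)\prod_{h'}\chi\Big(1+\frac{S_h-S_{h'}}\delta\Big),\qquad
\pi_h=\frac{\tilde\pi_h}{\Upsilon(\sum_{h'}\tilde\pi_{h'})}.
$$
Here $\Upsilon$ is smooth, $\Upsilon(a)\ge\max\{a,1/2\}$, and $\Upsilon(a)=a$ for $a\ge1$. Thus $\sum_h\pi_h\le1$.

Only candidates contribute to the values and derivatives of these functions. So for $\|z\|\le5$, the sum over $h$ of the norms of the first three derivatives of $\pi_h$ is at most $\mathrm{poly}(1/\tau,1/\delta)$. The constant in $k$ is chosen so that this is at most $2^k$.

**Encoding.** The next lemma stores a point of a very large ball in a unit vector.

**Lemma C.2.** There are a map $\Gamma$ from $\mathbb R^{2D}$ to a unit sphere of dimension $\mathrm{poly}(D,k)$, a cutoff $\mathsf{cut}$ with values in $[0,1]$, and a decoder $\mathsf{dec}$ defined near the support of $\mathsf{cut}$, with the following properties.

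1. Their first three derivatives are $O(1)$.
2. If $\mathsf{cut}(y)>0$, then $\|y\|\ge1/2$ and $\|\mathsf{dec}(y)\|\le5\cdot2^k$.
3. If $\|a\|\le3\cdot2^k$ and $\|y-\Gamma(a)\|\le c$, then $\mathsf{cut}(y)=1$ and $\|\mathsf{dec}(y)-a\|\le C\|y-\Gamma(a)\|$.

*Proof.* Take $\Gamma(a)=m^{-1/2}(\cos\langle\nu_l,a\rangle,\sin\langle\nu_l,a\rangle)_{l\le m}$ with standard Gaussian vectors $\nu_l$. Its $r$-th derivative in a direction $v$ has squared norm $m^{-1}\sum_l\langle\nu_l,v\rangle^{2r}$.

For $m=\mathrm{poly}(D,k)$, Chebyshev's inequality puts the empirical moment tensors of order at most ten within $1/2$ of their means in Frobenius norm. Hence the first five derivatives of $\Gamma$ are bounded, and $D\Gamma^\top D\Gamma\succeq I/2$.

By Hoeffding's inequality and a net, $\langle\Gamma(a),\Gamma(a')\rangle$ is within a prescribed constant of $e^{-\|a-a'\|^2/2}$ on the ball of radius $6\cdot2^k$. Together with Taylor's formula for nearby points, this gives
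$$\|\Gamma(a)-\Gamma(a')\|\ge c\min\{1,\|a-a'\|\}.$$

Let $\mathsf{dec}(y)$ minimize $\|y-\Gamma(\cdot)\|^2$ on that ball. Suppose that $\|y-\Gamma(a)\|<2r_*$ for a small constant $r_*$ and some $\|a\|\le5.5\cdot2^k$. Every minimizer is then within $C\|y-\Gamma(a)\|$ of $a$, where the objective is strongly convex. So the minimizer is unique, and the implicit function theorem bounds its derivatives. Finally, take
$$\mathsf{cut}(y)=\chi\big(2-\|y-\Gamma(\mathsf{dec}(y))\|^2/r_*^2\big)\,\chi\big(5-2^{-k}\|\mathsf{dec}(y)\|\big),$$
extended by zero. ∎

**The losses.** The variables are registers $y_{t,j}$ with $t\in[T]$ and $0\le j\le k$, in lexicographic order. Register $(t,j)$ is meant to hold $\Gamma(2^kz^-,2^jz)$, with $z^-$ near $\theta_{t-1}$ and $z$ near $\theta_t$.

Let $\beta_l=\frac12-\frac1{4l}$. Let $\psi_l$ be a radial bump that is $1$ up to radius $\beta_{2l-1}$ and $0$ from radius $\beta_{2l}$ on. Its $r$-th derivative is $O(l^{2r})$.

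Let $y$ be the register preceding $(t,j)$. Write $\mathsf{dec}(y)=(2^kz^-,2^{j-1}z)$ if $j\ge1$, and $\mathsf{dec}(y)=(\,\cdot\,,2^kz^-)$ if $j=0$. Sample $i$ exerts the force
$$
F_{t,j,i}(y)=\mathsf{cut}(y)\sum_{h\text{ of depth }t-1}\pi_h(z^-)\,\psi_{k+1+j}(z^--g_h)\,\omega_i(h)\cdot
\begin{cases}\Gamma(2^kz^-,g_{hi}),&j=0,\\ \psi_j(z-g_{hi})\,\Gamma(2^kz^-,2^jz),&j\ge1.\end{cases}
$$
For $t=1$, we set $z^-=0$ and replace $\pi_h\psi_{k+1+j}$ by $1$. For the first register we also set $\mathsf{cut}=1$.

Choose a smooth function $V$ with $V(0)=0$ such that:

- $V'$ is linear near $0$, and $0\le V'\le1/2$ on $[0,r_0]$;
- $V'(r)=\frac12-\frac r8$ on $[r_0,1]$;
- $V'\ge1/4$ on $[1,\infty)$, and $V'=3$ on $[1+r_0,\infty)$.

The losses are
$$
\ell_i=\sum_{t,j}\Big[V(\|y_{t,j}\|)-\big\langle F_{t,j,i},\mathsf c(y_{t,j})\big\rangle\Big].
$$

The decoding factors $2^{-k}$ and $2^{-(j-1)}$ compensate for the derivatives of $\pi_h$ and $\psi_l$. Hence the first three derivatives of every force are $O(1)$, with constants independent of $r_0$. Each register occurs in two terms. The losses therefore have constant gradient and Hessian Lipschitz bounds $L_0$ and $\rho_0$, and the gap of $f$ is $O(Tk)$.

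### C.3 What the Algorithm Can Discover

An *evaluation* is the computation of one force at one query. The output counts as a final query, so there are at most $Q$ evaluations.

**Lemma C.3.** With probability at least $0.98$, at most $Q$ nodes $h$ ever have $\pi_h>0$ at an evaluation.

*Proof.* Order the evaluations consistently with the run. Say that $h$ is *exposed* at an evaluation if $S_h\ge3$ and $S_h\ge\max_{h'\ne h}S_{h'}-\delta$. A node that is not exposed has $\pi_h=0$ and does not affect the answer.

Fix all randomness except $o_h$. Up to and including the first exposure of $h$, the queries are those of the run in which $h$ is omitted from the definition of $\pi$. That run does not depend on $o_h$.

Call the first exposure *contested* if $|S_h-\max_{h'\ne h}S_{h'}|\le\delta$. This requires $o_h$ to lie in one of $Q$ fixed intervals of length $2\delta$. It also requires $h$ to be a candidate at some evaluation, an event that does not depend on $o_h$.

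There are $O(Q/\tau^2)$ candidates in the whole run. The expected number of contested first exposures is therefore $O(\delta Q^2/\tau^2)\le0.01$. When there are none, each evaluation exposes at most one new node. ∎

Initially only the root is *known*. When a worker queries sample $i$, the child $hi$ becomes known to that worker if $\pi_h(z^-)\,\psi_{k+1+j}(z^--g_h)\,\omega_i(h)>0$ in some evaluation. Known nodes are shared at the end of each round.

**Lemma C.4.** With probability at least $0.95$, at every evaluation:

(i) only known nodes have $\pi_h(z^-)>0$;

(ii) if $\|z^--g_h\|<1/2$ for some node $h$ of depth $t-1$, then $\sum_h\pi_h(z^-)=1$.

*Proof.* Consider an ideal oracle that omits unknown nodes from the definition of $\pi$ and replaces the factor $\chi(S_h-3)$ by $1$. Since
$$S_h-S_{h'}=\langle g_h-g_{h'},z\rangle/(\lambda\tau)+o_h-o_{h'},$$
its answers depend only on the offsets and on the vectors $g_h$ of known and newly known nodes. Stop this run if some depth has more than $nQ$ known nodes.

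Let $\mathcal K$ be the set of nodes of depth $t-1$ known to the querying worker. Condition on that worker's information. The vectors $\xi_h$ with $h\notin\mathcal K$ retain their Gaussian laws. So does $\lambda\theta_{t-1}-\sum_{h\in\mathcal K}\xi_h$, because it is uncorrelated with each known $g_h$. For polynomially large $D$, with probability at least $0.99$, every evaluation therefore satisfies
$$
|\langle\xi_h,z^-\rangle|\le\tau\quad(h\notin\mathcal K),\qquad
\sum_{h\in\mathcal K}\langle\xi_h,z^-\rangle\ge\lambda\langle\theta_{t-1},z^-\rangle-\frac\lambda{12}.
$$
The first bound gives $S_h\le2$ for unknown nodes, which is (i).

Under the hypothesis of (ii), $\langle\theta_{t-1},z^-\rangle\ge1/3$. The second bound then gives a known node with $\langle\xi_h,z^-\rangle\ge\lambda/(4nQ)=10\tau$. The node with the highest score has $\tilde\pi_h=1$, which proves (ii). In this case all the omitted factors equal $1$ wherever they matter, so the real and ideal forces agree locally.

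If the hypothesis of (ii) fails, both forces vanish locally. By induction the two runs agree, and Lemma C.3 shows that the stopping rule is never triggered. ∎

In one round, a worker extends known nodes only by its own indices. By Lemma C.1, **no node of depth $T-1$ is known after $R$ rounds.**

### C.4 Second-Order Optimal Points

Choose a constant $\epsilon_0\le r_0$ with $\sqrt{\rho_0\epsilon_0}\le1/16$. Suppose that the output is $\epsilon_0$-second-order optimal. Write $\bar F$ for a force averaged over the samples, so that $\|\bar F\|\le1$.

The first register has $\|\bar F\|\ge1-O(\lambda)$. It cannot have norm at most $r_0$, since there $V'\le1/2$ and its outgoing force vanishes. Let $y=y_{t,j}$ be the **last** register with $\|y\|>r_0$.

The next register, if there is one, has norm at most $r_0$. Its term contributes only $O(r_0)$ to the gradient and Hessian with respect to $y$. Hence
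$$
V'(\|y\|)\frac y{\|y\|}=D\mathsf c(y)^\top\bar F+O(r_0).
$$
This forces $\|y\|<1+r_0$, so clipping is inactive.

If $\|y\|\le1$, the radial second derivative would be $-1/8+O(r_0)<-1/16$, contradicting second-order optimality. Therefore
$$
1<\|y\|<1+r_0,\qquad\|\bar F\|\ge1/5,\qquad y=\bar F/\|\bar F\|+O(r_0).
$$

Thus $y$ is within $O(r_0)$ of $\Gamma(2^kz^-,2^jz)$, where $(z^-,z)$ is decoded from the preceding register and we take $z=\theta_t$ if $j=0$. Since $\bar F\ne0$,
$$
\|z^--\theta_{t-1}\|\le\beta_{2(k+1+j)}+2\lambda\quad(t\ge2),\qquad
\|z-\theta_t\|\le\beta_{2j}+2\lambda\quad(j\ge1).
$$
By Lemma C.2, $\mathsf{cut}(y)=1$. Decoding $y$ changes $z^-$ by $O(r_02^{-k})$ and $z$ by $O(r_02^{-j})$.

The next force tests each retained vector with the bump whose index is larger by one. The gaps $\beta_{2l+1}-\beta_{2l}=\Theta(l^{-2})$ exceed these changes plus $4\lambda$. For $j=0$, the same conclusion follows from $\beta_1=1/4$. So every bump in the next force equals $1$.

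By Lemma C.4(ii), the next averaged force then has norm at least $1-O(\lambda)$. As for the first register, this is incompatible with the next register having norm at most $r_0$. Hence there is no next register, and $(t,j)=(T,k)$.

The force on this last register is nonzero. By Lemma C.4(i), a node of depth $T-1$ is known, contrary to Section C.3.

Finally, replace each loss by $(\varepsilon a/\epsilon_0)\,\ell_i(x/a)$, where $a^2=\varepsilon\rho_0/(\epsilon_0\rho)$. The Hessian Lipschitz bound becomes $\rho$, and $\epsilon_0$-second-order optimality becomes $\varepsilon$-second-order optimality. The gradient Lipschitz constant is $O(\gamma)\le L$. The gap is $O(Tk\,\varepsilon^{3/2}/\sqrt\rho)\le\Delta$. Since $R=\Omega(\mathcal T/\Lambda^2)$, Theorem 5.2 follows. ∎
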